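# Learning to Minimize File Transfer Time in Opportunistic Spectrum Access: The Optimal Dependence on File Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a secondary user who sends $K$ files over $N$ Bernoulli channels with known rates and unknown availabilities. Hu, Doshi and Eun bound the regret in transfer time by a leading term of order $NH\log K/(p_{\min}^2\Delta_{\min})$, where $H$ is the largest number of transmissions a file can need. Under their gap assumption, we remove the factor $H$. We then show that their gap is zero whenever the dynamic optimal policy beats the max-throughput policy, apart from boundary cases. Under a weaker gap $\Delta$, which is always positive for integer sizes and rates, we replace $H$ by $\min\{H,1/(p_{\min}\Delta)\}$. The proof rests on a turnpike theorem controlled by the gap. With no gap assumption, we obtain a $\sqrt K$ bound in which $H$ is capped by the inverse of the relative throughput gap. One algorithm, which needs only the rates, attains all these bounds. Lower bounds show that the coefficients of $\log K$ are optimal up to universal constants, and that the $\sqrt K$ bound is optimal up to a logarithmic factor.

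**Index Terms.** Opportunistic spectrum access, file transfer problem, regret, turnpike theorem.

## 1 Introduction

Opportunistic spectrum access (OSA) lets a secondary user (SU) transmit on licensed channels while their owners are silent. The channels differ in rate and in how often they are idle, and the SU usually has to learn the latter while it transmits. For delay-sensitive traffic, the quantity to minimize is the time until each file is delivered.

Hu, Doshi and Eun [1], [2] showed that this objective differs from maximizing throughput. A file seldom fills its last slot, so the fastest way to send it may combine several channels, and the combination depends on its size.

### 1.1 Motivation: File Size vs. Cost of Learning

Theorem 5.3 of [1] bounds the regret over $K$ files by

$$
\frac{360\,NH\,(\log K+4\log\log K)}{\Delta_{\min}\,p_{\min}^2} \tag{1}
$$

plus a term that is independent of $K$ and polynomial in $H$. Here $p_{\min}$ is the smallest availability and $H$ is the length of the longest policy. The gap $\Delta_{\min}$ is the smallest positive suboptimality over all policies and all sizes up to $F_{\max}$.

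This leaves two questions. First, there are only $N$ unknown parameters however long the files are, so it is unclear whether the factor $H$ is necessary. Second, $\Delta_{\min}$ is an infimum over a continuum and may be zero. We will see that it is zero in all three scenarios simulated in [1].

### 1.2 Related Works and Their Limitations

The bound (1) is adapted from the routing analysis of Talebi et al. [3], who also obtain $\sqrt H$ in place of $H$. For semi-bandits with independent arms, the dependence on the action size can be made polylogarithmic [4]. These improvements require each arm to occur at most once in an action, whereas a file uses the same channel many times. Treating the repetitions as separate arms makes the number of arms grow with the file. Nakamura, Kuroki and Chen [5] allow repetitions, including knapsack constraints, for a fixed action set and bounded losses. Their logarithmic bounds for knapsacks grow polynomially with the number of plays per round.

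Bounds for general stochastic shortest path problems [6], [7] scale with the largest optimal cost, and the gap-dependent bound of [8] scales with its fourth power. In our problem that cost is proportional to $F_{\max}$, so even the bounds called horizon-free grow polynomially with the file size.

Budgeted bandits admit regret logarithmic in a single budget [9], [10]. The algorithm of [9] repeatedly solves an optimistic knapsack problem for the remaining budget, as ours does. However, these analyses can tolerate a bounded rounding loss at the end of the budget. Here such a loss would recur in every file and give regret linear in $K$.

Classical turnpike and proximity theorems [11]–[13] limit how far an optimal knapsack solution departs from the best item. They do so through the magnitude of the integer weights or the difference between the two best value-to-weight ratios. Our bound in terms of the throughput gap is of the second kind, and comparing partial sums modulo the best weight is a classical device as well. To our knowledge, Proposition 3.2, which gives a bound in terms of the suboptimality gap and allows real weights and ties, is new.

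We also use doubling epochs [14], clipping of small confidence widths [15], [16], and change of measure [17], [18].

### 1.3 Our Contributions

*Structure of the Dynamic Optimal Policy.*

- A gap $\Delta$ forces an optimal policy to spend only $O(1/(p_{\min}^2\Delta))$ expected slots away from the max-throughput channel, whatever the file size.
- A positive gap in the sense of [1] forces the max-throughput policy itself to be optimal, apart from boundary cases.

*Regret Bounds.*

- We determine the optimal worst-case coefficient of $\log K$, up to universal constants, under three gap assumptions. The bound (1) gives the last expression below under the first assumption.

| The gap is at least $\Delta$ over | Optimal coefficient of $\log K$ |
|---|---|
| all real sizes and all policies, as in [1] | $N/(p_{\min}^2\Delta)$ |
| all sizes (real or integer) and sorted policies | $N\min\{H,1/(p_{\min}\Delta)\}/(p_{\min}^2\Delta)$ |
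| the arriving sizes and sorted policies | $NH/(p_{\min}^2\Delta)$ |

- The upper bounds hold for every $K$, with no further additive term. They replace $1/p_{\min}$ by a parameter that is never larger and stays bounded when an inferior channel is almost always busy.
- We give a nearly optimal bound that needs none of these gaps.

Section 2 describes the model and Section 3 studies optimal policies. Section 4 presents the algorithm and its regret, and Section 5 proves the lower bounds. Section 6 evaluates the parameters in the scenarios of [1].

## 2 Model Description

### 2.1 The OSA Model

We use the model of [1] with the slot as the unit of time. There are $N\ge2$ channels. Channel $i$ carries $r_i>0$ bits per slot and is idle with probability $p_i\in(0,1]$, independently across channels and slots. In each slot the SU senses one channel and transmits on it if it is idle. Write $\mu_i=1/p_i$.

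As in [1], the max-throughput channel is unique. We call it channel 1, although the SU does not know which one it is. Define

$$
\rho=r_1p_1,\qquad \gamma=1-\max_{i\ne1}\frac{r_ip_i}{\rho},\qquad B=\frac{r_{\max}}{\rho},\qquad H=\Big\lceil\frac{F_{\max}}{r_{\min}}\Big\rceil .
$$

Since $\rho\ge r_{\max}p_{\min}$, we have $1\le\mu_1\le B\le1/p_{\min}$.

Sizes belong to $\mathcal S=\Gamma\cap(0,F_{\max}]$, where $\Gamma$ is an additive subgroup of $\mathbb R$ that contains the rates. The setting of [1] is $\Gamma=\mathbb R$. Whole numbers of bits correspond to $\Gamma=\mathbb Z$.

### 2.2 Policies for File Transfer

A *policy* for size $s>0$ is a sequence of channels $\pi=(i_1,\dots,i_n)$ with $\sum_{m<n}r_{i_m}<s\le\sum_{m\le n}r_{i_m}$. The last sum is its *capacity*. The SU waits for each channel in turn and transmits on it once. By [1, Proposition 4.1], the expected transfer time, or *cost*, is

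$$
C(\pi,s)=\sum_{m=1}^n\mu_{i_m}-\frac{\sum_{m=1}^n r_{i_m}-s}{r_{i_n}} . \tag{2}
$$

The dynamic optimal policy has cost $V(s)=\min_\pi C(\pi,s)$, and $V(0)=0$. A policy is *sorted* if its rates are nonincreasing. Sorting needs no knowledge of $p$, and Lemma 3.1 shows that it loses nothing.

### 2.3 Regret and Gaps

Files of sizes $F^1,F^2,\dots$ from a set $\mathcal F\subseteq\mathcal S$ are sent one after another, each starting in a new slot. A size may depend on all earlier observations. If file $k$ takes time $T_k$, the regret is

$$
R(K)=\mathbb E\sum_{k=1}^K\big(T_k-V(F^k)\big).
$$

The dynamic optimal policy is the most demanding of the four benchmarks in [1], and it is the only one we consider.

Let $\operatorname{gap}(s)$ be the smallest positive value of $C(\pi,s)-V(s)$ over sorted policies, or $\infty$ if there is none. Put

$$
\Delta_{\mathcal S}=\inf_{s\in\mathcal S}\operatorname{gap}(s),\qquad \Delta_{\mathcal F}=\inf_{s\in\mathcal F}\operatorname{gap}(s).
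$$

The gap $\Delta_{\min}$ of [1] is the infimum of the positive values of $C(\pi,s)-V(s)$ over all real $s\in(0,F_{\max}]$ and all policies, sorted or not. Thus $\Delta_{\min}\le\Delta_{\mathcal S}\le\Delta_{\mathcal F}$. Optimal policies need not be unique.

## 3 Structure of the Dynamic Optimal Policy

### 3.1 Fixed-Charge Formulation

It is convenient to let any transmission be partly empty. A transmission on channel $i$ with *load* $x\in[0,r_i]$ is given the *charge* $\mu_i-1+x/r_i$. The cost (2) is then the sum of the charges.

**Lemma 3.1.**

(a) *From any finite collection of transmissions with total load $s>0$, one can select a sorted policy for $s$ whose cost is at most the total charge.*

(b) *The function $V$ is nondecreasing, subadditive and attained by sorted policies. Any subcollection of an optimal policy with total load $x$ has total charge $V(x)$.*

(c) *We have $s/\rho\le V(s)\le s/\rho+\mu_1-1$ and $V(s)\le\lceil s/r_1\rceil\mu_1$. A policy that uses a channel other than 1 costs more than $s/\rho$.*

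*Proof.* For (a), order the transmissions by nonincreasing rate, refill them in that order, and delete the empty ones. Neither refilling nor deletion increases the charge.

Part (b) follows by applying (a) after, respectively, reducing loads, joining two policies, taking an optimal policy, and replacing a subcollection by an optimal policy for its load.

For (c), a charge satisfies $\mu_i-1+x/r_i\ge\mu_ix/r_i\ge x/\rho$. The last inequality is strict if $i\ne1$ and $x>0$. The static policy on channel 1 costs $\lceil s/r_1\rceil(\mu_1-1)+s/r_1$, which gives both upper bounds. ∎

A vector $u\in\mathbb Z_+^N$ represents $u_i$ full transmissions on each channel $i$. Its *excess* is

$$
e(u)=\mu\cdot u-V(r\cdot u)\ge0 .
$$

We call $u$ *efficient* if $e(u)=0$, and a *detour* if $u_1=0$. Subadditivity gives $e(u+v)\ge e(u)+e(v)$, so every subvector of an efficient vector is efficient. If $r\cdot u\le F_{\max}$, then $e(u)$ is either zero or at least $\Delta_{\mathcal S}$, because $\mu\cdot u$ is the cost of a sorted policy for $r\cdot u$.

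### 3.2 Length of Detours

A long efficient detour contains parts whose loads are close to multiples of $r_1$. Comparing these parts with channel 1 produces nearly tied policies. A gap therefore limits the length.

**Proposition 3.2.** *Let $0<\Delta\le\min\{\Delta_{\mathcal S},B\}$. Every efficient detour $u$ with $r\cdot u\le F_{\max}$ satisfies $\mu\cdot u\le8B^2/\Delta$.*

*Proof.* Group the transmissions greedily to obtain $0=u^0\le u^1\le\dots\le u^M\le u$. Each increment has load in $[r_{\max},2r_{\max})$, and $u-u^M$ has load less than $r_{\max}$. For $0\le a\le M$, write

$$
r\cdot u^a=k_ar_1+\phi_a,\qquad \psi_a=\mu\cdot u^a-k_a\mu_1,
$$

where $k_a$ is an integer and $\phi_a\in[0,r_1)$. Since $u^a$ is efficient, Lemma 3.1(c) gives $\psi_a\in[0,\mu_1]$.

List the indices by increasing $\phi$, breaking ties by increasing index. Consider a step from $a$ to the next index $b$ in this list, and put $\eta=\phi_b-\phi_a\in[0,r_1)$.

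If $a<b$, the detour $v=u^b-u^a$ has load $kr_1+\eta$, where $k=k_b-k_a\ge1$. Reduce its load to $kr_1\in\mathcal S$. Lemma 3.1(a) gives a sorted policy for $kr_1$ that avoids channel 1 and costs at most $\mu\cdot v$. By Lemma 3.1(c), this policy is suboptimal and $V(kr_1)=k\mu_1$. Hence

$$
\psi_b-\psi_a=\mu\cdot v-k\mu_1\ge\Delta .
$$

If $a>b$, then $\eta>0$. The efficient detour $v=u^a-u^b$ has load $kr_1-\eta\in\mathcal S$, where $k=k_a-k_b$. For this size, the static policy on channel 1 costs $k\mu_1-\eta/r_1$ and the optimum is $\mu\cdot v$. Since $\psi_b-\psi_a=k\mu_1-\mu\cdot v$,

$$
\psi_b-\psi_a-\eta/r_1\in\{0\}\cup[\Delta,\infty).
$$

So $\psi$ increases along the list. Call a step *short* if the increase is less than $\Delta$. A short step satisfies

$$
a>b,\qquad 0<\eta/r_1<\Delta,\qquad \mu\cdot v=k\mu_1-\eta/r_1. \tag{3}
$$

We claim that no two consecutive steps are short. Suppose that $a\to b$ and $b\to b'$ are short, with data $(v,k,\eta)$ and $(v',k',\eta')$. Then $a>b>b'$, so $v+v'=u^a-u^{b'}$ is efficient. Also $\eta+\eta'=\phi_{b'}-\phi_a<r_1$. Consider

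$$
s=r\cdot v'-\eta=k'r_1-\eta-\eta' .
$$

This size lies in $\mathcal S$, since $\eta\in\Gamma$ and $r\cdot v'\ge r_1>\eta$. Subadditivity gives

$$
\mu\cdot(v+v')=V(kr_1+s)\le k\mu_1+V(s).
$$

By (3), it follows that $V(s)\ge\mu\cdot v'-\eta/r_1$. The static policy on channel 1 costs $k'\mu_1-(\eta+\eta')/r_1$, which equals this lower bound by (3) for the second step. Thus

$$
V(s)=\mu\cdot v'-\eta/r_1. \tag{4}
$$

Let $j$ be a slowest channel in $v'$. There are three cases.

- If $r_j>r_1$, sorting $v'$ gives a policy for $s$ of cost $\mu\cdot v'-\eta/r_j$. By (3) and (4), its suboptimality lies in $(0,\Delta)$, which is impossible.
- If $r_j<r_1$, remove $\eta$ bits of load from $v'$, starting with a transmission on $j$. The charge falls by at least $\min\{1,\eta/r_j\}>\eta/r_1$, which contradicts (4).
- If $r_j=r_1$, then $\mu_j>\mu_1=V(r_j)$, which contradicts the efficiency of $v'$.

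This proves the claim. At most $\mu_1/\Delta$ of the $M$ steps are not short, so $M\le2\mu_1/\Delta+1$. Finally, $r\cdot u<(2M+1)r_{\max}$, and Lemma 3.1(c) yields

$$
\mu\cdot u=V(r\cdot u)\le(2M+2)B\le 8B^2/\Delta. \qquad ∎
$$

The gap of [1] is far more restrictive, because it also compares different orders of the same transmissions.

**Proposition 3.3.** *Suppose that $\Delta_{\min}>0$ and $F_{\max}\ge2r_{\max}$. Then no nonzero detour is efficient, and the max-throughput policy is optimal for every $s\le F_{\max}-r_{\max}$.*

*Proof.* We first show that an optimal policy $\pi$ for $s$, with capacity $\kappa\le F_{\max}$, remains optimal for $\kappa$. On $[s,\kappa]$, let $g(x)=C(\pi,x)-V(x)$. Since $V$ is nondecreasing, $g(x+h)\le g(x)+h/r_{\min}$ for $h>0$. Moreover, $g(s)=0$ and $g$ takes no value in $(0,\Delta_{\min})$. Advancing in steps shorter than $r_{\min}\Delta_{\min}$ gives $g(\kappa)=0$.

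Call channel $j$ efficient if $\mu_j=V(r_j)$, and put $d_j=\mu_j-r_j/\rho$. Suppose that some channel other than 1 is efficient, and choose such a channel $j$ with $d_j$ minimal. Then $r_j\ne r_1$, since otherwise $\mu_j>\mu_1=V(r_j)$.

Let $s=r_1+r_j\le F_{\max}$. For small $h>0$, the sizes $s-h$ and $s$ have the same finite set of policies, so $V(s-h)\to V(s)$ as $h\to0$. The policies $(1,j)$ and $(j,1)$ have different costs at $s-h$, and both costs tend to $\mu_1+\mu_j$. If this limit were $V(s)$, then $\Delta_{\min}$ would be zero. Therefore

$$
V(s)<\mu_1+\mu_j=s/\rho+d_j. \tag{5}
$$

Let $l$ be the first channel of an optimal policy for $s$.

- If $l=1$, then $V(s)=\mu_1+V(r_j)=\mu_1+\mu_j$.
- If $l\ne1$ and $r_l\le s$, then $l$ is efficient by Lemma 3.1(b), and $V(s)\ge\mu_l+(s-r_l)/\rho=s/\rho+d_l$.
- If $r_l>s$, then $l\ne1$, and $l$ is efficient by the first paragraph. Since $r_l>\rho$, we get $V(s)=\mu_l-(r_l-s)/r_l\ge s/\rho+d_l$.

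By the choice of $j$, each case contradicts (5). Hence only channel 1 is efficient, which proves the first assertion. An optimal policy for $s\le F_{\max}-r_{\max}$ remains optimal at its capacity, so all its channels are efficient. This proves the second. ∎

For learning we also need to control detours that are not efficient. For $L\ge1$ and $0<\Delta\le B$, call the pair $(L,\Delta)$ *admissible* if every detour $u$ with $r\cdot u\le F_{\max}$ satisfies

$$
\mu\cdot u\le LB\big(1+e(u)/\Delta\big). \tag{6}
$$

The number $L$ will take the place of $H$ in the regret.

**Corollary 3.4.** *Let $0<\Delta\le B$ and $L_0=\min\{H,1/\gamma\}$. The pair $(L_0,\Delta)$ is always admissible. If $\Delta\le\Delta_{\mathcal S}$, so is $(11B/\Delta,\Delta)$. If $\Delta\le\Delta_{\min}$, so is $(6,\Delta)$.*

*Proof.* Lemma 3.1(c) gives $\mu\cdot u\le HB+e(u)$ and

$$
\gamma\,\mu\cdot u\le\mu\cdot u-r\cdot u/\rho\le B+e(u).
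$$

These imply the first assertion.

Now let $\Delta\le\Delta_{\mathcal S}$, and suppose that every efficient detour $v$ of load at most $F_{\max}$ has $\mu\cdot v\le\Lambda$. Repeatedly remove a minimal inefficient subvector from $u$. This gives $u=v^0+v^1+\dots+v^m$, with $v^0$ efficient and

$$
m\Delta\le\sum_{l=1}^m e(v^l)\le e(u).
$$

For $l\ge1$, the vector $v^l$ is an efficient detour plus one transmission. Since $V(r_j)\le2B$ for every $j$, subadditivity gives $\mu\cdot v^l\le\Lambda+2B+e(v^l)$. Therefore

$$
\mu\cdot u\le\Lambda+m(\Lambda+2B)+e(u)\le(\Lambda+3B)\big(1+e(u)/\Delta\big).
$$

Proposition 3.2 allows $\Lambda=8B^2/\Delta$. If $\Delta\le\Delta_{\min}$, we may take $\Lambda=3B$, by Proposition 3.3 when $F_{\max}\ge2r_{\max}$ and by Lemma 3.1(c) otherwise. ∎

**Remark 3.5.** For $\Gamma=\mathbb Z$ and fixed channels, $\Delta_{\mathcal S}$ stays bounded away from zero as $F_{\max}\to\infty$. Indeed, a policy within 1 of optimal has $C(\pi,s)-s/\rho\le B$. Full transmissions on channel 1 contribute nothing to this difference, and other full transmissions contribute at least $\gamma$ each. The last transmission contributes one of finitely many nonnegative amounts. So the difference takes only finitely many values over all $s$ and all such policies, including the optimal ones.

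## 4 Unknown Channel Environment

### 4.1 Online File Transfer Algorithm

The algorithm of [1] fixes one policy for each file. Any such algorithm can lose $H/2$ on the first file: take two channels of equal rate whose availabilities are $1$ and $1/2$ in an unknown order. We therefore revise the policy occasionally during a transfer. Slots are numbered $t=1,2,\dots$ across all files, and $\ell_t=4\log(t+N)$.

> **Algorithm 1.** Repeat the following in epochs.
>
> 1. At the first slot $t$ of an epoch, let $n_i$ be the number of earlier observations of channel $i$, and let $\hat p_i$ be their mean. Set $\tilde p_i=1$ if $n_i=0$. Otherwise set
> $$\tilde p_i=\max\big\{z\in[0,1]: z-\hat p_i\le\sqrt{2z\ell_t/n_i}\big\}.$$
> 2. Whenever a file or an epoch begins, compute a sorted policy for the remaining bits that is optimal under $\tilde p$, and follow it.
> 3. End the epoch as soon as some channel $i$ has been sensed $\max\{1,n_i\}$ times in it, even if the SU is still waiting for that channel.

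Step 2 is the offline problem solved in [1]. It is solved once per file and once per epoch.

### 4.2 Performance Analysis

Let $T$ be the number of slots used for the $K$ files. In slot $t$, let $s_t$ be the remaining size, $i_t$ the sensed channel, and $Y_t$ the indicator that it is idle. The loss caused by a transmission on channel $i$ at size $s$ is

$$
G(s,i)=\mu_i-1+\min\{1,s/r_i\}+V((s-r_i)^+)-V(s).
$$

Lemma 3.1 gives $0\le G(s,i)\le\mu_i$.

**Lemma 4.1.** *For any algorithm, let $\pi^k$ be the sequence of channels on which file $k$ is actually transmitted. Then*

$$
R(K)=\mathbb E\sum_{t\le T}Y_tG(s_t,i_t)=\mathbb E\sum_{k\le K}\big(C(\pi^k,F^k)-V(F^k)\big). \tag{7}
$$

*If the variables $\xi_t$ are uniformly bounded and each is determined before $Y_t$ is observed, then*

$$
\mathbb E\sum_{t\le T}Y_t\mu_{i_t}\xi_t=\mathbb E\sum_{t\le T}\xi_t. \tag{8}
$$

*Proof.* There are at most $KH$ transmissions, and each slot yields one with probability at least $p_{\min}$. Hence $\mathbb ET<\infty$, and (8) follows by conditioning on the past and on $i_t$.

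The time spent in slot $t$, plus the change in $V$ of the current file's remaining size, equals $1-Y_t\mu_{i_t}+Y_tG(s_t,i_t)$. Summing and applying (8) with $\xi_t=1$ gives the first equality in (7). The second follows by telescoping. ∎

The next result is deterministic. It shows that relative estimation errors below a threshold of order $\Delta/(LB)$ can be discarded, however many transmissions they affect. Errors on channel 1 cancel against the optimal policy, and errors on other channels are controlled by (6).

**Proposition 4.2.** *Let $(L,\Delta)$ be admissible and $\theta=\Delta/(18LB)$. Suppose that $p_i\le\tilde p_i\le1$ for all $i$, and put $w_i=1-p_i/\tilde p_i$. Let $\pi$ be a sorted policy for $s\in\mathcal S$ that is optimal under $\tilde p$. Then every channel $i$ in $\pi$ has $\tilde p_i\ge1/(2B)$.*

*Moreover, take an initial part of $\pi$ that has $y_i$ transmissions on channel $i$ and leaves $s'$ bits. Let $\mathcal G$ be the sum of its losses, and let $X=\sum_iy_i\mu_iw_i\mathbf 1\{w_i>\theta\}$. Then*

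$$
\mathcal G\le 2X+\begin{cases}5B,&s'>0,\\ \Delta\,\mathbf 1\{\operatorname{gap}(s)<\Delta\},&s'=0.\end{cases}
$$

*Proof.* A tilde marks quantities computed under $\tilde p$, so $\mu_i-\tilde\mu_i=\mu_iw_i$. A max-throughput channel $l$ under $\tilde p$ has $\tilde\mu_l=r_l/\tilde\rho\le B$. Lemma 3.1 uses uniqueness of that channel only for the strict inequality in (c). Hence

$$
x/\tilde\rho\le\tilde V(x)\le x/\tilde\rho+B-1. \tag{9}
$$

A transmission of $\pi$ on channel $i$ with load $x$ has $\tilde\mu_i-1+x/r_i=\tilde V(x)\le2B-1$. This proves the first assertion.

Put $W=V-\tilde V$. Under $\tilde p$, the initial part has charge $\tilde V(s)-\tilde V(s')$. Therefore

$$
\mathcal G=\sum_iy_i\mu_iw_i+W(s')-W(s). \tag{10}
$$

Let $u$ count the transmissions of the initial part on channels other than 1, excluding the final transmission of $\pi$. Replace them by an optimal policy for $r\cdot u$, and append an optimal policy for $s'$. The resulting collection has load $s$ and true charge $V(s)+\mathcal G-e(u)$. Thus $e(u)\le\mathcal G$, and (6) gives

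$$
\mu\cdot u\le LB(1+\mathcal G/\Delta). \tag{11}
$$

*Case $s'>0$.* We have $1/\rho-1/\tilde\rho\ge\mu_1w_1/r_1$ and $s-s'\ge y_1r_1$. By (9) and Lemma 3.1(c),

$$
W(s)-W(s')\ge(s-s')(1/\rho-1/\tilde\rho)-2B\ge y_1\mu_1w_1-2B.
$$

Now (10) and (11) yield $\mathcal G\le X+(\Delta+\mathcal G)/18+2B$. Since $\Delta\le B$, the claim follows.

*Case $s'=0$.* Here $\mathcal G=C(\pi,s)-V(s)$. If $\mathcal G<\Delta$, then either $\mathcal G=0$ or $\operatorname{gap}(s)<\Delta$, and we are done. So assume $\mathcal G\ge\Delta$.

Take a policy for $s$ that is optimal under $p$, and let it have $y_1^*$ transmissions on channel 1. Evaluating it under $\tilde p$ shows that $W(s)\ge y_1^*\mu_1w_1$. Its nonfinal transmissions on the other channels form an efficient detour. By (6) and $r_i\le\rho\mu_i$, they carry at most $\rho LB$ bits. Hence $r_1y_1^*\ge s-\rho LB-r_{\max}$. Since $r_1y_1\le s+r_1$, we obtain

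$$
\mu_1(y_1-y_1^*)\le LB+2B\le3LB .
$$

If the final channel $j$ of $\pi$ has $w_j\le\theta$, then $\mu_j\le2\tilde\mu_j\le4B$. Substituting these bounds and (11) into (10) gives

$$
\mathcal G\le X+\theta\big(3LB+4B+LB(1+\mathcal G/\Delta)\big)\le X+9\theta LB\,\mathcal G/\Delta=X+\mathcal G/2. \qquad ∎
$$

We can now bound the regret.

**Theorem 4.3.** *Let $\lambda=\log(NKHB)$ and $L_0=\min\{H,1/\gamma\}$. There is a universal constant $c$ such that Algorithm 1 satisfies the following for every $K\ge1$ and every $\Delta\in(0,B]$.*

(a) *If $\Delta\le\Delta_{\min}$, then*
$$R(K)\le c\,\frac{NB^2}{\Delta}\,\lambda .$$

(b) *If $\Delta\le\Delta_{\mathcal S}$, then*
$$R(K)\le c\,\frac{NB^2}{\Delta}\,\min\Big\{H,\frac1\gamma,\frac B\Delta\Big\}\,\lambda .$$

(c) *If $\Delta\le\Delta_{\mathcal F}$, then $R(K)\le c\,NB^2L_0\lambda/\Delta$.*

(d) *In all cases, $R(K)\le cB\big(\sqrt{NKL_0\lambda}+NL_0\lambda\big)$.*

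*Proof.* Fix an admissible pair $(L,\Delta)$, and let $\theta=\Delta/(18LB)$. Let $K_\Delta$ be the number of files with $\operatorname{gap}(F^k)<\Delta$.

Call an epoch that starts at slot $t$ *good* if every channel with $n_i\ge1$ satisfies

$$
-\sqrt{2p_i\ell_t/n_i}\le\hat p_i-p_i\le\sqrt{2p_i\ell_t/n_i}+\ell_t/n_i. \tag{12}
$$

For a fixed sample size, each side fails with probability at most $e^{-\ell_t}$, by the Chernoff and Bernstein inequalities. A union bound over channels and sample sizes shows that a bad epoch starts at $t$ with probability at most $2Nt(t+N)^{-4}$. Its length is at most $\sum_i\max\{1,n_i\}\le t+N$. By $G(s,i)\le\mu_i$ and (8), the contribution of bad epochs to (7) is at most

$$
2N\sum_{t\ge1}(t+N)^{-2}\le2 .
$$

In a good epoch $\tilde p\ge p$. Split the good epochs into *segments*, the maximal runs of slots within one epoch and one file. Proposition 4.2 applies to the transmissions of each segment.

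A channel ends an epoch only by being sensed for the first time or by doubling its count. So the number of epochs is $J\le1+N(1+\log_2T)$. At most $2J$ segments are not whole files. Write $w(t)$ for the value of $w_{i_t}$ in slot $t$ if the epoch is good, and put $w(t)=0$ otherwise. Summing Proposition 4.2 over the segments and using (8),

$$
R(K)\le2+\Delta\,\mathbb EK_\Delta+10B\,\mathbb EJ+2\,\mathbb E\sum_{t\le T}w(t)\mathbf 1\{w(t)>\theta\}. \tag{13}
$$

Suppose that channel $i$ is sensed in a good epoch that starts at $t$, and that $n_i\ge1$. Put $x=\ell_t/(n_i\tilde p_i)$. The definition of $\tilde p_i$ and (12) give $w_i\le2\sqrt{2x}+x$. Since also $w_i\le1$, we have $w_i\le4\sqrt x$. As $\tilde p_i\ge1/(2B)$, it follows that $w_i^2\le32B\ell_t/n_i$.

If this slot is the $n$-th observation of channel $i$ overall, then $n\le2n_i$. Thus $w_i^2\le A/n$, where $A=64B\ell_T$. This also holds when $n_i=0$, since then $n=1$. The sum in (13) is therefore at most

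$$
N\sum_{1\le n<A/\theta^2}\sqrt{A/n}\le 2NA/\theta .
$$

By Jensen's inequality and $LB/\Delta\ge1$, there is a universal constant $c_1$ with

$$
R(K)\le\Delta\,\mathbb EK_\Delta+c_1\frac{NB^2L}{\Delta}\log Z,\qquad Z=\mathbb ET+N. \tag{14}
$$

It remains to bound $Z$. We have $\mathbb ET\le K(HB+1)+R(K)$. Applying (14) to the admissible pair $(H,B)$ gives

$$
Z\le3KHB+N+c_1NBH\log Z .
$$

Since $\log Z\le\sqrt Z$, we get $Z=O((NKHB)^2)$. Hence $\log Z=O(\lambda)$.

In (a)–(c) we have $K_\Delta=0$, so these parts follow from (14) and Corollary 3.4. For (d), use $K_\Delta\le K$ and take $L=L_0$ and $\Delta=B\min\{1,\sqrt{NL_0\lambda/K}\}$. ∎

Since $B\le1/p_{\min}$, part (a) removes the factor $H$ from (1) under the same hypothesis. Part (b) gives $O(N\lambda/(p_{\min}^3\Delta^2))$ under a weaker hypothesis, however close the throughputs are. Part (d) shows that for every fixed set of channels the regret is $O(\sqrt{K\lambda}+\lambda)$, even for adversarial sizes. In each of these statements the file size enters only through the logarithm.

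## 5 Lower Bounds

Fix the rates and the file sizes. Call an algorithm *consistent* if $R(K)=o(K^\varepsilon)$ for every $\varepsilon>0$ and every $p$ with a unique max-throughput channel. When all files have the same size, Algorithm 1 is consistent by Theorem 4.3(c). The bounds below allow algorithms to change channel in every slot.

**Lemma 5.1.** *Let all files have size $F$. Let channels $2,\dots,N$ have a common rate and $\mu_2=\dots=\mu_N=\nu\ge2$. Suppose that an integer $L\ge1$ and a number $0<\delta\le\nu/8$ satisfy the following.*

(i) *A policy for $F$ with $m$ transmissions outside channel 1 costs at least $V(F)+m\delta/L$.*

(ii) *The static policy on channel 2 has $L$ transmissions and costs $V(F)+\delta$.*

*For $j\ge2$, let alternative $j$ replace $\mu_j$ by $\nu'=\nu-2\delta/L$. For any algorithm, its regrets $R$ in the original instance and $R_j$ in the alternatives satisfy*

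$$
R+\max_jR_j\ge\frac{\delta K}{4}\exp\Big(-\frac{16\,\delta R}{(N-1)L\nu^2}\Big). \tag{15}
$$

*Proof.* Let $S_j$ be the total number of transmissions on channel $j$. By (7) and (i), $R\ge(\delta/L)\sum_{j\ge2}\mathbb ES_j$. Choose $j$ with $\mathbb ES_j\le LR/((N-1)\delta)$.

In alternative $j$, the optimum is at most $V(F)-\delta$ by (ii). A policy with $m$ transmissions on $j$ costs at least $V(F)-m\delta/L$ there, by (i). Hence $R_j\ge\delta\,\mathbb E_j(K-S_j/L)^+$.

Let $\mathcal E=\{S_j\ge KL/2\}$, and let $D=\mathrm{KL}(\mathbb P\,\|\,\mathbb P_j)$ be the divergence between the two laws of the history. The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $\mathbb P(\mathcal E)+\mathbb P_j(\mathcal E^c)\ge e^{-D}/2$. Thus

$$
R+R_j\ge\frac{\delta K}2\big(\mathbb P(\mathcal E)+\mathbb P_j(\mathcal E^c)\big)\ge\frac{\delta K}4e^{-D}.
$$

By (8), channel $j$ is sensed $\nu\,\mathbb ES_j$ times on average. Wald's identity for the log-likelihood ratio gives $D=\nu\,\mathbb ES_j\operatorname{kl}(1/\nu,1/\nu')$, where $\operatorname{kl}$ is the Bernoulli divergence. Using $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$ and $\nu'-1\ge\nu/4$, we obtain

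$$
D\le\mathbb ES_j\,\frac{(\nu-\nu')^2}{\nu(\nu'-1)}\le\frac{16\,\delta^2\,\mathbb ES_j}{L^2\nu^2}.
$$

The choice of $j$ now gives (15). ∎

**Theorem 5.2.** *Let $N,H\ge2$ be integers, $0<q\le1/6$ and $0<\Delta\le1/(48q)$. In each of (a)–(c), there is an instance with these values of $N$ and $H$, with $\Gamma=\mathbb R$, $p_{\min}\ge q$ and a single arriving size, on which every consistent algorithm has*

$$
\liminf_{K\to\infty}\frac{R(K)}{\log K}\ge c'\,\frac{NL_*}{q^2\Delta}.
$$

*Here $c'>0$ is universal, and:*

(a) *$\Delta_{\min}\ge\Delta$ and $L_*=1$;*

(b) *$\Delta_{\mathcal S}\ge\Delta$ and $L_*=\min\{H,1/(q\Delta)\}$;*

(c) *$\Delta_{\mathcal F}\ge\Delta$ and $L_*=H$.*

*Furthermore:*

(d) *Let $0<\gamma_0\le1/4$, $L_*=\min\{H,1/\gamma_0\}$ and $K\ge NL_*$. Every algorithm has $R(K)\ge c'\sqrt{NKL_*}/q$ on some instance with these values of $N$ and $H$, with $p_{\min}\ge q$ and $\gamma\ge\gamma_0$.*

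*Proof.* Every instance and alternative below has a unique max-throughput channel. For a consistent algorithm, taking logarithms in (15) therefore gives

$$
\liminf_{K\to\infty}\frac{R(K)}{\log K}\ge\frac{(N-1)L\nu^2}{16\,\delta}. \tag{16}
$$

*Part (a).* Take all rates equal to 1, $F=1$, $F_{\max}=H$, $\mu_1=1/(3q)$ and $\nu=\mu_1+\Delta$. At every size, a policy with $m$ transmissions outside channel 1 has suboptimality $m\Delta$. Apply (16) with $L=1$ and $\delta=\Delta$.

*A construction for (b) and (d).* Let $\mu_1=1/(3q)\ge2$. Given an integer $1\le L\le H-1$ and $0<\delta\le\mu_1/8$, put

$$
\alpha=\frac{\mu_1-1+\delta}{L},\qquad r_1=1,\qquad r_2=\dots=r_N=1+\eta,\qquad \nu=\mu_1+\alpha+\eta,
$$

where $\eta\in(0,1/H]$ will be taken small. Let $F=L(1+\eta)$ and $F_{\max}=H$. Then $F<L+1\le H$ and $\nu\le3\mu_1=1/q$.

By (2), a policy for size $s$ with $n$ transmissions, $m$ of them outside channel 1, costs

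$$
s+n(\mu_1-1)+m\alpha+\zeta,\qquad 0\le\zeta\le\eta. \tag{17}
$$

Here $\zeta=0$ if the last channel is 1. Otherwise $\zeta$ is $\eta/(1+\eta)$ times the unused capacity.

At size $F$, either $n=L+1$, or $n=m=L$ and $\zeta=0$. Compared with the static policy on channel 1, the first kind costs at least $m\alpha\ge m\delta/L$ more. The second kind costs exactly $\delta$ more. So (i) and (ii) hold.

Also $\nu'\ge\mu_1+(\mu_1-1-\delta)/L\ge\mu_1(1+3/(8L))$. In the instance and in all its alternatives, it follows that

$$
\gamma\ge1-\frac{1+\eta}{1+3/(8L)}\ge\frac1{4L} \tag{18}
$$

for small $\eta$, with channel 1 as the max-throughput channel.

*Part (b).* Take $\delta=2\Delta$, $L=\min\{H-1,\lfloor\mu_1/(8\Delta)\rfloor\}$ and $\eta\le\Delta$. Then $\alpha\ge\mu_1/(2L)\ge2\delta$. We check the gap at every real $s\le H$.

Every policy for $s$ has $s-1<n<s+1$, so the lengths of two policies differ by at most one. Sorted policies with the same $(n,m)$ have the same cost. For different pairs $(n,m)$, the values of

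$$
n(\mu_1-1)+m\alpha=(nL+m)\alpha-n\delta
$$

differ by at least $\delta$, because $\alpha\ge2\delta$. By (17), the costs differ by at least $\delta-\eta\ge\Delta$. Since some sorted policy is optimal, $\Delta_{\mathcal S}\ge\Delta$. Now apply (16).

*Part (d).* Take $L=\min\{H-1,\lfloor1/(4\gamma_0)\rfloor\}$ and $\delta=(\mu_1/8)\sqrt{(N-1)L/K}$. By (18), $\gamma\ge\gamma_0$ in the instance and its alternatives. If $R\le\delta K$, the exponent in (15) is at least $-1/4$. In either case, one of the regrets is at least $\delta Ke^{-1/4}/8$, as required.

*Part (c).* Take $r_1=H$, $r_2=\dots=r_N=H-1$ and $F=F_{\max}=H(H-1)$. Let

$$
\mu_1=1/q,\qquad \delta=\Delta,\qquad \nu=\frac{(H-1)\mu_1+\delta}{H}\in[\mu_1/2,\mu_1].
$$

Channel 1 has the largest throughput, and $V(F)=(H-1)\mu_1$. A policy with $m\ge1$ transmissions outside channel 1 has exactly $H$ transmissions and unused capacity $H-m$. By (2), its suboptimality is at least

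$$
\delta+(H-m)\Big(\mu_1-\nu-\frac1{H-1}\Big)\ge\delta,
$$

since $\mu_1-\nu=(\mu_1-\delta)/H\ge2/H$. The suboptimality equals $\delta$ when $m=H$. So $\operatorname{gap}(F)=\Delta$, and (16) applies with $L=H$. ∎

Theorems 4.3 and 5.2 establish the table in Section 1.3, in the parameter range of Theorem 5.2. Part (c) also shows why Section 3 is needed. An analysis that uses only the gaps at the arriving sizes cannot remove $H$. The improvement comes from gaps at sizes that may never arrive.

## 6 Numerical Examples

We evaluate the parameters for the three scenarios in Table 2 of [1]. They use eight channels with rates from 1.5 to 23 Mbps, slots of 100 ms and $F_{\max}=7$ Mb, so $H=47$. Entries are rounded.

| Scenario | $1/p_{\min}$ | $B$ | $1/\gamma$ | $H/p_{\min}^2$ | $L_0B^2$ |
|---|---|---|---|---|---|
| Gradual | 10 | 3.9 | 13 | 4700 | 201 |
| Steep | 7.1 | 7.1 | 14.6 | 2398 | 747 |
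| Lossy | 10 | 5.1 | 15 | 4700 | 392 |

In each scenario $F_{\max}\ge2r_{\max}$, and the slowest channel is idle more often than the max-throughput channel. By (2), it is the better of the two for very small files. Proposition 3.3 then gives $\Delta_{\min}=0$, so (1) provides no guarantee.

Theorem 4.3(d) applies to all three scenarios, and parts (b) and (c) apply once sizes are whole numbers of bits. The last two columns compare only the instance-dependent factors. We have not optimized our universal constant, and the value given by our proof exceeds the 360 in (1).

## 7 Conclusion and Future Work

We have determined how the worst-case cost of learning depends on the file size in the OSA file transfer problem. Under the gap of [1], the linear factor $H$ disappears. Under a gap over sorted policies at all sizes, it becomes $\min\{H,1/(p_{\min}\Delta)\}$. Under a gap at the arriving sizes alone, it is unavoidable in the worst case, although it is always capped by $1/\gamma$.

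For $K\ge NL_0\lambda$, our upper and lower bounds without a gap differ by a factor $\sqrt\lambda$, and closing this difference is open. Our algorithm also solves the offline problem exactly, so it would be useful to know how coarse an approximation preserves the guarantees. Finally, switching delays and Markovian channels both destroy the additive structure of Lemma 3.1 and would require a different turnpike argument.

## References

[1] J. Hu, V. Doshi, and D. Y. Eun, "Minimizing file transfer time in opportunistic spectrum access model," arXiv:2210.02557, 2022.

[2] J. Hu, V. Doshi, and D. Y. Eun, "Opportunistic spectrum access: Does maximizing throughput minimize file transfer time?" in *WiOpt*, 2021.

[3] M. S. Talebi, Z. Zou, R. Combes, A. Proutiere, and M. Johansson, "Stochastic online shortest path routing: The value of feedback," *IEEE Transactions on Automatic Control*, vol. 63, no. 4, 2018.

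[4] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," in *NeurIPS*, 2016.

[5] S. Nakamura, Y. Kuroki, and W. Chen, "Multi-play combinatorial semi-bandit problem," arXiv:2509.09933, 2025.

[6] A. Cohen, Y. Efroni, Y. Mansour, and A. Rosenberg, "Minimax regret for stochastic shortest path," in *NeurIPS*, 2021.

[7] J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, and A. Lazaric, "Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret," in *NeurIPS*, 2021.

[8] L. Chen, R. Jain, and H. Luo, "Improved no-regret algorithms for stochastic shortest path with linear MDP," in *ICML*, 2022.

[9] L. Tran-Thanh, A. Chapman, A. Rogers, and N. R. Jennings, "Knapsack based optimal policies for budget-limited multi-armed bandits," in *AAAI*, 2012.

[10] A. Flajolet and P. Jaillet, "Logarithmic regret bounds for bandits with knapsacks," arXiv:1510.01800, 2015.

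[11] P. C. Gilmore and R. E. Gomory, "The theory and computation of knapsack functions," *Operations Research*, vol. 14, no. 6, 1966.

[12] J. F. Shapiro and H. M. Wagner, "A finite renewal algorithm for the knapsack and turnpike models," *Operations Research*, vol. 15, no. 2, 1967.

[13] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," arXiv:1707.00481, 2017.

[14] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *Journal of Machine Learning Research*, vol. 11, 2010.

[15] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," in *NeurIPS*, 2017.

[16] M. Simchowitz and K. Jamieson, "Non-asymptotic gap-dependent regret bounds for tabular MDPs," in *NeurIPS*, 2019.

[17] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, no. 1, 1985.

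[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
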